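# The Linear-Oracle Complexity of Polytope Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to the linear minimization oracle of a product polytope are needed to find a point within $\varepsilon$ of each of $k$ polytopes in the unit ball of $\mathbb R^n$, or to certify that they have no common point. For deterministic algorithms, we show that the answer is
$$\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ nk\}$$
up to logarithmic factors, whenever $k\le\sqrt n$ or $\varepsilon\ge 1/n$. For $k$ up to order $\sqrt n/\log n$ and small $\varepsilon$, it is $nk\log(1/\varepsilon)$ up to a factor $\log^2 n$, which identifies the best possible linear rate. The middle term is attained by a smoothed fully corrective Frank-Wolfe algorithm that needs no condition number. For randomized algorithms, we prove a lower bound that reaches $n^{4/3}$ up to logarithms.

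## 1 Introduction

Frank-Wolfe (FW) algorithms access a polytope $\mathcal P$ through its linear minimization oracle,
$$g\mapsto \operatorname*{arg\,min}_{v\in\mathcal P}\langle g,v\rangle. \tag{LMO}$$
This oracle composes well under Cartesian products: one call for $\mathcal P_1\times\dots\times\mathcal P_k$ consists of $k$ independent calls, which can run in parallel. There is no such rule for intersections. A standard way to solve
$$\text{find } x\in\bigcap_{i=1}^k\mathcal P_i,\ \text{ or report that there is none,} \tag{P}$$
is therefore to keep one variable per polytope and drive the variables together using the LMO of the product.

Iommazzo, Martínez-Rubio, Criado, Wirth and Pokutta [IMC+25] computed the pyramidal width of a product in order to obtain linear rates for this approach. Their iteration bound grows like $k^2$, although every iteration queries all $k$ polytopes. With projections in place of LMOs, $O(n\log(1/\varepsilon))$ parallel rounds suffice for every $k$, by applying a cutting-plane method to $\max_i\mathsf{dist}(x,\mathcal P_i)$. Is the growth with $k$ caused by the algorithm, or by the oracle? What is the best rate that any method can achieve?

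We show that the oracle forces a factor $k$, and we determine the optimal rate in high dimension. Our lower bounds allow arbitrary query directions, memory and computation. They therefore cover away-step, block-coordinate and fully corrective variants, as well as cutting-plane methods.

**Contributions**

- We prove that deterministic algorithms need $\Omega(nk\log(1/\varepsilon)/\log^2n)$ calls to the product LMO when $k$ is at most a small multiple of $\sqrt n/\log n$ and $\varepsilon<1/(6k\sqrt n)$. This matches a classical upper bound up to the factor $\log^2n$. We know of no earlier lower bound for (P) that grows with $k$.
- We give an algorithm that uses $O\big((\sqrt{n\log(1/\varepsilon)}+\log k)/\varepsilon\big)$ calls, regardless of how the polytopes are conditioned or how they meet. For $k=n$ and $\varepsilon=1/n$, it lowers the known bound from $n^2$ to $n^{3/2}$, up to logarithms, and this is optimal for deterministic algorithms.
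- Together, these results determine the deterministic complexity of (P) whenever $k\le\sqrt n$ or $\varepsilon\ge1/n$.
- We show that even randomized algorithms need a number of calls that grows polynomially with $k$.

## 2 Other related work

**Frank-Wolfe for feasibility.** Alternating linear minimization [BPW22] solves (P) for two sets with $O(\varepsilon^{-2})$ calls. Splitting methods handle more sets at sublinear rates; see [HW26]. The linear rates of [IMC+25] build on [LJ15] and involve a quadratic growth constant, which we discuss in Section 5.

**Cutting planes.** Optimization and separation are polynomially equivalent [GLS88]. For two sets, cutting planes in the dual need a nearly linear number of LMO calls [LSW15]. For $k$ sets, the same idea gives $O(nk\log(1/\varepsilon))$ product calls. Nesting two cutting-plane methods gives $n^2$ calls up to logarithms; see [HWP27] for recent bounds of this kind for one set. Dong et al. [DJL+22] minimize a linearly coupled sum of $k$ functions of $n$ variables with about $nk$ subgradient calls, made one at a time. The dual of (P) has this form. Our lower bound says that making $k$ calls at once saves at most logarithmic factors when $k\le\sqrt n$.

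**Lower bounds.** The classical lower bounds for subgradient oracles and LMOs [NY83, Lan13] are at most linear in the dimension, up to a logarithm of the accuracy. A nearly quadratic bound is known for membership oracles, whose answers are single bits [Vem26].

**Origin of the techniques.** Resisting oracles, and their repetition at shrinking scales, are due to Nemirovski and Yudin [NY83]. Hiding random directions behind a wall comes from parallel convex optimization [Nem94, BJL+19]. Our lower bounds add a way to make each link of a hidden chain cost nearly $n$ calls, none of which can be made in advance. Our algorithm combines soft-max smoothing with centroid cuts [Grü60] and log-partition potentials, as used in [BE15, DJL+22].

## 3 Notation and Preliminaries

We write $\mathbb B$ for the Euclidean unit ball and $\sigma_A(y)=\max_{v\in A}\langle y,v\rangle$. We put $\hat y=y/\|y\|$, with $\hat 0$ a fixed unit vector. We flip the sign in (LMO), so a query $y$ returns a *maximizer* of $\langle y,\cdot\rangle$. Throughout, $n,k\ge2$ and $0<\varepsilon\le1/2$. The *gap* of $\mathcal P_1,\dots,\mathcal P_k$ is $\min_x\max_i\mathsf{dist}(x,\mathcal P_i)$.

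**Definition 3.1 (Approximate feasibility).** The input consists of polytopes $\mathcal P_1,\dots,\mathcal P_k\subseteq\mathbb B\subset\mathbb R^n$. In one *call*, an algorithm chooses $y_1,\dots,y_k$ and receives a maximizer of $\langle y_i,\cdot\rangle$ over $\mathcal P_i$ for each $i$. It must return a point within $\varepsilon$ of every $\mathcal P_i$, or correctly report that the intersection is empty.

We denote by $T(n,k,\varepsilon)$ the least worst-case number of calls of a deterministic algorithm. We denote by $T^{\rm rand}(n,k,\varepsilon)$ the same quantity for randomized algorithms with success probability $2/3$.

In [IMC+25], the output is required to be close to the intersection itself. That task is at least as hard, so our lower bounds apply to it. Our upper bounds concern Definition 3.1.

**Definition 3.2 (Hidden point).** In a run on $\mathcal P_1,\dots,\mathcal P_k$, a point $x^*$ is *hidden for $T$ calls* if, during the first $T$ calls, each answer from $\mathcal P_i$ also maximizes the query over $\mathcal P_i\cup\{x^*\}$.

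Suppose that $x^*\in\mathbb B$ is hidden and the gap exceeds $\varepsilon$. The same answers are then valid for the polytopes $\mathsf{conv}(\mathcal P_i\cup\{x^*\})$, which intersect. No output is correct for both instances, so $T$ calls do not suffice. The conclusion extends to randomized algorithms if this event has probability greater than $2/3$ for a random instance whose oracles are fixed in advance.

Such lower bounds transfer to larger $n$ by appending zero coordinates. They transfer to larger $k$ by shrinking the instance slightly and adding copies of a fixed polytope in $\mathbb B$ that contains the shrunken ball.

We use five standard facts.

- **(F1)** If $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $\|y\|=1$, then $\Pr(\sqrt d\,|\langle y,\omega\rangle|>\rho)\le2e^{-\rho^2/2}$ [Bal97].
- **(F2)** A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume [Grü60].
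- **(F3)** If $\pi$ has a log-concave density and $\xi$ is concave, then $u\mapsto\pi(\xi\ge u)$ is log-concave [Pré73].
- **(F4)** Let $\pi$ have density proportional to $e^{-\|g\|^2/2-V(g)}$ on a convex body, with $V$ convex. Every $1$-Lipschitz $f$ satisfies $\ln\mathbb E_\pi e^{f}\le\mathbb E_\pi f+1/2$ [BL00].
- **(F5)** For a finite set $\mathcal U\subset\mathbb R^d$ and $0<\eta\le1/2$, some subset of size $O((d/\eta)\log(d/\eta))$ meets every open halfspace that contains more than an $\eta$ fraction of $\mathcal U$ [HW87].

## 4 Complexity of Polytope Intersection and Convergence

We begin with the overall picture. All proofs for this section are in Appendix A.

**Theorem 4.1 (Complexity of polytope intersection).** *Let $M=\min\{\varepsilon^{-2},\sqrt n/\varepsilon,nk\}$. Then*
$$\Omega\!\left(\frac{\min\{M,\,n^{3/2}\}}{\log^2n}\right)\le T(n,k,\varepsilon)\le O\!\left(M\log\frac k\varepsilon\right).$$
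*In particular, $T(n,k,\varepsilon)$ equals $M$ up to logarithmic factors if $k\le\sqrt n$ or $\varepsilon\ge1/n$.*

The lower bound rests on the following construction.

**Lemma 4.2 (Chain of polytopes).** *Let $2\le k\le\sqrt n/(200\ln n)$ and $\mu=1/(6k^2\sqrt n)$. There is $T_0=\Omega(nk/\log n)$ with the following property. For every deterministic algorithm, there are polytopes $\mathcal P_i\subseteq\mathbb B$, a run in which a point $x^*\in\mathbb B$ is hidden for $T_0$ calls, and vectors $g_i$ such that*
$$\sum_i g_i=0,\qquad\sum_i\|g_i\|\le1,\qquad\langle g_i,v-x^*\rangle\le-\mu\quad\text{for all }v\in\mathcal P_i. \tag{1}$$
*Consequently, the gap is at least $k\mu=1/(6k\sqrt n)$.*

The point $x^*$ consists of $k-1$ secret keys, which are released one per stage. In each stage, one polytope answers with decoy vertices in place of the vertices that carry the next key. It can do so until the algorithm separates the decoys from the origin, which takes order $n/\log n$ calls. The algorithm cannot do this work for all polytopes at once, because each polytope keeps its decoys behind a cover of shorter vertices until its own stage begins. Each stage uses up $O(\log n/\sqrt n)$ of the margin of the certificate (1), which explains the restriction on $k$.

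Two of the three upper bounds follow from classical arguments.

**Proposition 4.3 (Classical rates).** *We have $T(n,k,\varepsilon)\le\lceil4/\varepsilon^2\rceil$ and $T(n,k,\varepsilon)=O(nk\log(1/\varepsilon))$.*

For the third, let $\mathcal A_i$ be the set of answers received so far from $\mathcal P_i$, and let $h_i=\sigma_{\mathcal A_i}$. Put $R=\sqrt{2n\ln(8/\varepsilon)}$, and let $\gamma$ be the standard Gaussian measure conditioned on $R\mathbb B$. For $X\in\mathbb R^n$ and $t>0$, define
$$F_i(X,t)=\ln\int e^{\langle g,X\rangle-t\,h_i(g)}\,d\gamma(g),\qquad\Phi(X,t)=R\ln\Big(\frac1k\sum_{i}e^{F_i(X,t)/R}\Big). \tag{2}$$
The function $x\mapsto\Phi(tx,t)$ is a smooth convex penalty for the distances from $x$ to the sets $\mathsf{conv}(\mathcal A_i)$. Algorithm 1, given in Appendix B, repeatedly minimizes this penalty, queries the directions $\nabla_XF_i$, and increases $t$ by a constant.

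**Theorem 4.4 (Smoothed fully corrective FW).** *Let $\mathcal X\subseteq\mathbb B$ be a known nonempty compact convex set. After at most*
$$\frac{128}{\varepsilon}\Big(\sqrt{2n\ln(8/\varepsilon)}+\ln k\Big)$$
*calls, Algorithm 1 returns a point of $\mathcal X$ within $\varepsilon$ of every $\mathcal P_i$, or correctly reports that $\mathcal X\cap\bigcap_i\mathcal P_i=\emptyset$.*

Randomization cannot remove the dependence on $k$.

**Theorem 4.5 (Randomized algorithms).** *Up to a factor polylogarithmic in $n$,*
$$T^{\rm rand}(n,k,\varepsilon)\ \ge\ \min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ nk^{1/3},\ n^{4/3}\}.$$

### 4.1 Linear Convergence

Theorem 4.1 leaves room for a method that pays $nk$ calls once and then converges much faster. We exclude this by restarting the chain in a small neighborhood of the hidden point.

**Theorem 4.6 (Optimal linear rate).** *If $2\le k\le\sqrt n/(300\ln n)$ and $\varepsilon<1/(6k\sqrt n)$, then*
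$$\Omega\!\left(\frac{nk\log(1/\varepsilon)}{\log^2n}\right)\le T(n,k,\varepsilon)\le O\big(nk\log(1/\varepsilon)\big).$$

Our deterministic lower bounds do not depend on how ties are broken. The adversary may replace an answer $v$ to $y$ by $v+\delta\hat y$ for a tiny $\delta>0$, repeat that answer whenever $\hat y$ recurs, and add these points to the polytope. After a slight rescaling the bounds are unchanged, and each answer to a nonzero query is the unique optimal vertex.

## 5 The pairwise-distance objective over a product polytope

The objective used for (P) in [IMC+25] is
$$f(x)=\frac1{2k}\sum_{i<j}\|x^i-x^j\|^2=\frac12\sum_i\|x^i-\bar x\|^2,\qquad x\in\prod_i\mathcal P_i,$$
where $\bar x$ is the mean of the blocks. It is convex, $1$-smooth and $1$-Polyak-Łojasiewicz. Nevertheless, it is hard to minimize.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.6, every deterministic algorithm that returns a feasible $\varepsilon^2/2$-minimizer of $f$ needs $\Omega(nk\log(1/\varepsilon)/\log^2n)$ calls in the worst case.*

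**Proof.** If the output satisfies $f(x)\le\varepsilon^2/2$, then $\bar x$ is within $\varepsilon$ of every polytope. Otherwise $\min f>0$ and the intersection is empty. ∎

The Polyak-Łojasiewicz inequality for $f$ gives quadratic growth away from the diagonal. The away-step analysis needs growth away from the *constrained* minimizers, and that constant depends on how the polytopes meet. For example, take two unit segments that leave the origin at angle $\alpha$. At their far endpoints $f\le\alpha^2/4$, while the squared distance to the unique minimizer is $2$. Thus the rate for (P) obtained by the argument of [IMC+25] also involves the relative position of the polytopes. The bounds of Section 4 involve no such quantity.

## 6 Conclusion

In high dimension, the best linear rate for intersecting $k$ polytopes through their LMOs gains one digit of accuracy per $nk$ calls, up to logarithmic factors in $n$. Before the linear phase, the optimal error after $T$ calls is of order $\min\{1/\sqrt T,\sqrt n/T\}$, again up to logarithms.

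Two gaps remain. When $k>\sqrt n$ and $\varepsilon<1/n$, we only place the deterministic complexity between $n^{3/2}$ and $\min\{M,n^2\}$. For randomized algorithms, the dependence on $k$ lies between $k^{1/3}$ and $k$. Our results count oracle calls only: Algorithm 1 uses exact integrals, and we make no claim about its running time.

## A Proofs

In the lower bounds, an algorithm that stops early is padded with dummy calls. We set
$$\rho=\sqrt{10\ln n},\qquad\tau=\Big\lfloor\frac{N}{2\log_2(2N)}\Big\rfloor,$$
where $N$ is specified in each proof. The probability in (F1) is then at most $2n^{-5}$.

### A.1 Decoys

A *random decoy set* in $\mathbb R^N$ is $D=\{w_1,\dots,w_N\}$ with $w_a=\pm\sqrt N\,e_a$. Here $(e_a)$ is a uniformly random orthonormal basis, and the signs are independent and uniform. Its *normal* is $b=\frac1N\sum_aw_a$. The vectors $b$ and $w_a/\sqrt N$ are each uniform on the unit sphere, and $\langle b,w_a\rangle=1$ for all $a$. Let $w(q)$ be the maximizer of $\langle q,\cdot\rangle$ over $D$ with the smallest index.

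**Lemma A.1 (Decoys are slow to separate).** *Suppose a deterministic procedure makes $\tau$ adaptive queries $q$ and learns about $D$ only through the answers $w(q)$. With probability at least $1-2^{-N/2}$, all its queries satisfy $\sigma_D(q)\ge0$.*

**Proof.** Condition on the basis. Each answer takes one of $2N$ values, so the decision tree of the procedure contains at most $(2N)^\tau\le2^{N/2}$ queries. A fixed $q$ satisfies $\sigma_D(q)<0$ for at most one of the $2^N$ sign patterns. ∎

**Corollary A.2.** *We have $T^{\rm rand}(n,k,\varepsilon)=\Omega(\min\{n,\varepsilon^{-2}\}/\log n)$.*

**Proof.** Let $N=\min\{n,\lfloor1/(5\varepsilon^2)\rfloor\}$. At least one call is always needed, so we may assume that $N$ is large. The polytopes $\mathsf{conv}(D)/\sqrt N$ and $\{0\}$ have gap $1/(2\sqrt N)>\varepsilon$. By Lemma A.1, the origin is hidden for $\tau$ calls with probability at least $1-2^{-N/2}$. ∎

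### A.2 The chain of polytopes

**Proof of Lemma 4.2.** Let
$$m=k-1,\qquad d=\lfloor\sqrt{n/2}\rfloor,\qquad N=d^2,\qquad\theta=\rho^2/d,\qquad T_0=m\tau.$$
The hypothesis gives $\theta\le1/(8k)$, $d\ge36$ and $md+N\le n$. We work with points $(x_1,\dots,x_m,w)\in(\mathbb R^d)^m\times\mathbb R^N$, write queries as $(y_1,\dots,y_m,q)$, and number the polytopes $0,\dots,m$. We rescale at the end.

*The instance.* The adversary builds the following objects:

- for $1\le a\le m$, a key $u_a\in\mathbb R^d$ of norm $\sqrt d$, and a finite wall $Z_a\subset\mathbb R^d$ of vectors of norm $\rho$;
- for $0\le j<m$, a decoy set $D_j\subset\mathbb R^N$ with normal $b_j$, and a finite cover $C_j\subset\mathbb R^N$ of vectors of norm $\rho$.

They will satisfy
$$|\langle u_a,z\rangle|\le\rho^2,\qquad|\langle w,c\rangle|\le\rho^2,\qquad|\langle b_j,c\rangle|\le\theta\qquad(z\in Z_a,\ w\in D_j,\ c\in C_j). \tag{3}$$
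For $0\le l\le m$ and $j<m$, define
$$X_l=\{u_1\}\times\dots\times\{u_l\}\times Z_{l+1}\times\dots\times Z_m,\qquad W_{j,l}=\begin{cases}C_j&l<j,\\D_j&l=j,\\\{0\}&l>j,\end{cases}$$
and let $W_{m,l}=\{0\}$. We call $X_l\times W_{j,l}$ *level $l$* for the index $j$. Set
$$\mathcal P_j=\mathsf{conv}\Big(\bigcup_{l<m}X_l\times W_{j,l}\Big),\qquad x^*=(u_1,\dots,u_m,0).$$
For every $j$, level $m$ is the single point $x^*$.

*The adversary.* Walls and covers start empty. The run has stages $s=0,\dots,m-1$, each of $\tau$ calls. In stage $s$, the adversary treats a query $(y,q)$ to $\mathcal P_j$ as follows.

1. It adds $\rho\hat y_a$ to $Z_a$ for every $a>s$.
2. If $s<j<m$, it adds $\rho\hat q$ to $C_j$.
3. It returns a maximizer over the current levels $0,\dots,s$. Ties are broken by a fixed rule, with $w(q)$ used for a decoy set.

The sets $Z_s$ and $C_s$ no longer change once stage $s$ begins. At that moment the adversary chooses $u_s$, if $s\ge1$, and then $D_s$. It chooses $u_m$ after the last stage.

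Each wall and cover has at most $kT_0\le n^2$ elements. By (F1) and a union bound, a random key satisfies (3) with positive probability, and a random decoy set satisfies (3) with probability greater than $1/2$. The run during stage $s$ depends on $D_s$ only through $w(q)$ for the $\tau$ queries to $\mathcal P_s$. By Lemma A.1, we can therefore fix $D_s$ so that (3) holds and
$$\sigma_{D_s}(q)\ge0\quad\text{for every query to }\mathcal P_s\text{ in stage }s. \tag{4}$$

*The answers are valid and $x^*$ is hidden.* Consider a query $(y,q)$ to $\mathcal P_j$ in stage $s$. After steps 1 and 2, we have $\sigma_{Z_a}(y_a)=\rho\|y_a\|$ for $a>s$, and $\sigma_{C_j}(q)=\rho\|q\|$ if $s<j<m$. Later additions have norm $\rho$ and cannot increase these values. So the answer is optimal over the final levels $0,\dots,s$.

Now let $l>s$. By (3), $\langle y_a,u_a\rangle\le\rho\|y_a\|$ for $a>s$, which gives $\sigma_{X_l}(y)\le\sigma_{X_s}(y)$. We also have $\sigma_{W_{j,l}}(q)\le\sigma_{W_{j,s}}(q)$:

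- If $j<s$ or $j=m$, both sides vanish.
- If $j=s$, this is (4).
- If $s<j<m$, the right side is $\rho\|q\|$. This bounds $0$ and $\sigma_{C_j}(q)$, and it bounds $\sigma_{D_j}(q)$ by (3).

Hence no level $l>s$, including $x^*$, is better than the answer.

*The certificate.* Let $\phi_0=1$ and $\phi_a=\langle u_a,x_a\rangle/d$. On level $l$, we have $\phi_a=1$ for $a\le l$ and $|\phi_a|\le\theta$ for $a>l$. Define the affine functions
$$G_j=\phi_j-\phi_{j+1}-\langle b_j,w\rangle-\frac{1-\phi_m}k\quad(j<m),\qquad G_m=\sum_{j<m}\langle b_j,w\rangle-\frac{1-\phi_m}k.$$
They sum to zero, and each vanishes at $x^*$.

For $j<m$, the expression $\phi_j-\phi_{j+1}-\langle b_j,w\rangle$ is at most $3\theta$ on levels $l<j$, at most $\theta$ on level $j$, and zero on levels $l>j$. On $\mathcal P_m$ we have $w=0$. Since $\phi_m\le\theta$ on all levels below $m$, every $j$ satisfies
$$G_j\le3\theta-\frac{1-\theta}k\le-\frac1{2k}\qquad\text{on }\mathcal P_j.$$
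Moreover, $\|\nabla G_j\|\le1+3/\sqrt d\le3/2$ for $j<m$. The gradients sum to zero, so $\sum_j\|\nabla G_j\|\le3k$.

All points of the construction have squared norm at most $md+N\le n$. Dividing them by $\sqrt n$ and setting $g_j=\nabla G_j/(3k)$ gives (1). Finally, if $x$ is within $\Delta$ of every polytope, then $0=\sum_j\langle g_j,x-x^*\rangle\le-k\mu+\Delta$. ∎

### A.3 The optimal linear rate

**Proof of Theorem 4.6.** The upper bound is in Proposition 4.3. For the lower bound, let $n'=n-k$, and take $T_0$ and $\mu$ from Lemma 4.2 in dimension $n'$. Put $\beta=\mu/21$ and $\delta=6\beta$. We work with points $(x,\zeta)\in\mathbb R^{n'}\times S$, where $S=\{\zeta\in\mathbb R^k:\sum_i\zeta_i=0\}$.

*Claim.* For every integer $E\ge0$ and every deterministic algorithm, there are compact convex sets $K_i\subseteq2\mathbb B$, a run on them in which a point $z^*\in2\mathbb B$ is hidden for $ET_0$ calls, and affine functions $a_i$ on $\mathbb R^{n'}$ such that
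$$\sum_ia_i=0,\qquad|a_i(x)|\le2(1+\|x\|),\qquad a_i(x)-\zeta_i\le-\beta^{2E}\ \text{ on }K_i. \tag{5}$$

For $E=0$, take $K_i=\emptyset$, $z^*=0$ and $a_i=0$.

Let $E\ge1$. During the first $T_0$ calls, pass the $\mathbb R^{n'}$-component of each query $y$ to the adversary of Lemma 4.2. If it answers $v$, give $(v,0)+\delta\hat y$ to the algorithm. This produces $\mathcal P_i$, $x^*$ and $g_i$. Define
$$K_i^0=(\mathcal P_i\times\{0\})+\delta\mathbb B,\qquad\Psi(x,\zeta)=\Big(x^*+\beta x,\ \beta\big(\langle g_i,x\rangle\big)_{i\le k}+\beta^2\zeta\Big).$$
By (1), $\Psi$ maps $\mathbb R^{n'}\times S$ to itself, and $\Psi(2\mathbb B)\subseteq(x^*,0)+\delta\mathbb B$. Since $x^*$ was hidden, the answers so far are optimal over $K_i^0\cup\Psi(2\mathbb B)$.

For later calls, pull each query back through the linear part of $\Psi$ and pass it to a second oracle. If that oracle answers $z$, give the algorithm the better of $\Psi(z)$ and a fixed maximizer over $K_i^0$. The second oracle then faces a deterministic algorithm, so the claim for $E-1$ provides $K_i'$, a hidden point $z'$, and functions $a_i'$. Set
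$$K_i=\mathsf{conv}\big(K_i^0\cup\Psi(K_i')\big),\qquad z^*=\Psi(z'),\qquad a_i(x)=\langle g_i,x-x^*\rangle+\beta^2a_i'\Big(\frac{x-x^*}\beta\Big).$$
These sets and $z^*$ lie in $(1+\delta)\mathbb B$. All $ET_0$ answers from each oracle are valid, and $z^*$ is hidden.

It remains to check (5). The $a_i$ sum to zero, and
$$|a_i(x)|\le(1+2\beta)\|x-x^*\|+2\beta^2\le2(1+\|x\|).$$
At $(x,\zeta)=\Psi(x',\zeta')$ with $(x',\zeta')\in K_i'$, we have
$$a_i(x)-\zeta_i=\beta^2\big(a_i'(x')-\zeta_i'\big)\le-\beta^{2E}.$$
On $K_i^0$ we have $\|x-x^*\|\le3$, so
$$a_i(x)-\zeta_i\le-\mu+2\delta+8\beta=-\beta\le-\beta^{2E}.$$
This proves the claim.

The functions $a_i(x)-\zeta_i$ are $3$-Lipschitz and sum to zero, so the gap of the $K_i$ is at least $\beta^{2E}/3$. For $E\ge1$, replace each $K_i$ by the convex hull of its answers and scale by $1/2$. This gives polytopes in $\mathbb B$ with gap at least $\beta^{2E}/6$ and a point hidden for $ET_0$ calls.

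Since $\ln(1/\beta)=O(\log n)$, we may take $E=\Omega(\log(1/\varepsilon)/\log n)$ whenever $\varepsilon<\beta^2/6$. For the remaining values of $\varepsilon$, we have $\log(1/\varepsilon)=O(\log n)$, and Lemma 4.2 in dimension $n$ gives the bound directly. ∎

### A.4 Randomized algorithms

The instance must now be fixed in advance, so covers can no longer be nearly orthogonal to the normals. We compensate by spreading each stage over many polytopes, of which only a few are relevant.

**Proof of Theorem 4.5.** We may assume that $n$ is large. Let $N=\lfloor n/2\rfloor$, $m\ge1$ and $r=m\lceil\ln^2n\rceil$, and suppose that
$$(m+1)r^2\le n/2,\qquad mr^2+1\le k,\qquad\varepsilon<\frac1{20m\rho\sqrt n}. \tag{6}$$
We show that $m\tau$ calls do not suffice.

*The instance.* Let $\mathcal U$ be the set of $r\times r$ zero-one matrices with exactly one $1$ in each row. Take $Z\subseteq\mathcal U$ from (F5) with $\eta=n^{-5}$, so that $|Z|\le n^7$. Fix a finite set $C\subset\mathbb R^N$ of vectors of norm $2\rho$ such that $\sigma_C(q)\ge\rho\|q\|$ for all $q$.

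Draw independent uniform keys $u_0,\dots,u_m\in\mathcal U$. For each $0\le j<m$ and each matrix position $p$, draw an independent decoy set $D_{j,p}$ with normal $b_{j,p}$. Put
$$X_l=\{u_0\}\times\dots\times\{u_l\}\times Z^{m-l}.$$
Level $l$ for the index $(j,p)$ consists of the points $(x,w)$ with $x=(x_0,\dots,x_m)\in X_l$ and

- $w\in C$, if $x_j(p)=1$ and $l<j$;
- $w\in D_{j,p}$, if $x_j(p)=1$ and $l=j$;
- $w=0$, otherwise.

Let $\mathcal P_{j,p}$ be the convex hull of the levels $l<m$. One further polytope $\mathcal Q$ is defined in the same way from the levels $X_l\times\{0\}$. Level $m$ is always the point $x^*=(u_0,\dots,u_m,0)$. Each oracle returns the first maximizer, ordered by level, then by a fixed order on $Z^{m-l}$, then by the index of $w$.

*The point $x^*$ is hidden.* Consider the modified run in which stage $s$, again of $\tau$ calls, is answered from levels $0,\dots,s$ only. Its queries up to the end of stage $s$ are independent of $u_a$ for $a>s$ and of $D_{j,p}$ for $j>s$. There are at most $n^3$ queries in total. Fix a query $(y,q)$ of stage $s$, and define $y'$ as follows.

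- If it goes to $\mathcal P_{j,p}$ with $j>s$, obtain $y'$ from $y$ by adding $\sigma_C(q)$ to the entry $y_j(p)$. By (F1), $\sigma_{D_{j,p}}(q)\le\sigma_C(q)$ except with probability $2n^{-4}$.
- If it goes to $\mathcal P_{s,p}$, let $y'=y$. Condition on all randomness other than $D_{s,p}$. By Lemma A.1, $\sigma_{D_{s,p}}(q)\ge0$ except with probability $2^{-N/2}$.
- In all other cases, let $y'=y$. Here $w=0$ on all levels $l\ge s$.

Outside these exceptional events, level $s$ attains a value of at least $\sigma_{X_s}(y')$, and each level $l>s$ attains at most $\sigma_{X_l}(y')$.

For $a>s$, the open halfspace $\{u:\langle y_a',u\rangle>\sigma_Z(y_a')\}$ misses $Z$ and is independent of $u_a$. It therefore contains $u_a$ with probability at most $n^{-5}$. If this happens for no $a>s$, then $\sigma_{X_l}(y')\le\sigma_{X_s}(y')$ for all $l>s$.

By a union bound, with probability $1-o(1)$ the modified run is the true run, and $x^*$ is hidden for $m\tau$ calls.

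*The gap.* For fixed $z\in Z$ and an integer $L$, we have $\Pr(\langle u_a,z\rangle\ge L)\le\binom rLr^{-L}\le1/L!$. Take $L=\lceil\ln n\rceil$. With probability $1-o(1)$, the functions $\phi_a=\langle u_a,x_a\rangle/r$ then satisfy
$$0\le\phi_a\le\theta:=\frac1{m\ln n}\qquad\text{whenever }x_a\in Z.$$
For each of the $r$ positions with $u_j(p)=1$, let
$$G_{j,p}=\phi_j-\phi_{j+1}-\langle b_{j,p},w\rangle+2\rho\big(\phi_j-x_j(p)\big).$$
On levels $l<j$, we have $\|w\|\le2\rho\,x_j(p)$, so $G_{j,p}\le3\rho\theta$. On levels $l\ge j$, we have $G_{j,p}\le0$. Also, $G_{j,p}$ is $5\rho$-Lipschitz.

If the gap is $\Delta$, some point $(x,0)\in\mathcal Q$ is within $2\Delta$ of every polytope. At that point, the average of $G_{j,p}$ over the $r$ positions equals $\phi_j-\phi_{j+1}$. Summing over $j$ gives
$$1-\theta\le\phi_0-\phi_m\le m(3\rho\theta+10\rho\Delta).$$
Since $m\rho\theta=o(1)$, we get $\Delta\ge1/(20m\rho)$. All points have norm at most $\sqrt n$. After rescaling, the gap exceeds $\varepsilon$ by (6).

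*Choice of $m$.* The largest $m$ allowed by (6) equals $\min\{k^{1/3},n^{1/3},1/(\varepsilon\sqrt n)\}$ up to a factor polylogarithmic in $n$, which proves the theorem. If no $m\ge1$ is allowed, this minimum is at most polylogarithmic, and Corollary A.2 suffices. ∎

### A.5 Upper bounds

**Proof of Proposition 4.3.** The first bound is Blackwell's argument [Bla56]. Start with $y_i=0$. In each call, query the $y_i$, receive $v_i$, and look for $z\in\mathbb B$ with $\langle y_i,z-v_i\rangle\le0$ for all $i$. Any common point of the polytopes qualifies, so if no $z$ exists the intersection is empty. Otherwise add $z-v_i$ to $y_i$, which increases $\|y_i\|^2$ by at most $4$. After $T$ calls, the average of the points $z$ is within $\|y_i\|/T\le2/\sqrt T$ of $\mathcal P_i$.

For the second bound, let $\mathcal Y=\{(y_i):\sum_iy_i=0,\ \sum_i\|y_i\|\le1\}$, a convex body of dimension $n(k-1)$. Start with the region $\mathcal Y$, and query the centroid $y$ of the current region. If $\sum_i\langle y_i,v_i\rangle<0$, the intersection is empty. If the gap $\Delta$ of the sets $\mathsf{conv}(\mathcal A_i)$ is at most $\varepsilon$, return a point that attains it.

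Otherwise, keep the part of the region where $\sum_i\langle y_i',v_i\rangle\le0$. This is a proper cut, since the $v_i$ are not all equal. By (F2), it multiplies the volume by at most $1-1/e$. By the minimax theorem, some $y^*\in\mathcal Y$ has $\sum_ih_i(y_i^*)=-\Delta<-\varepsilon$. Hence the region still contains $(1-\frac\varepsilon2)y^*+\frac\varepsilon2\mathcal Y$. Comparing volumes bounds the number of cuts by $e\,nk\ln(2/\varepsilon)$. ∎

The next lemma shows that a new vertex lowers the potential (2) in proportion to the error of the old model.

**Lemma A.3 (Gain from a new vertex).** *Let $\pi$ be as in (F4). Let $\xi$ be concave and $2$-Lipschitz, with mean $\bar\xi$ under $\pi$. For $t\ge1$,*
$$\ln\mathbb E_\pi e^{-t\xi_+}\le-\tfrac18\big(\bar\xi-1/t\big)_+.$$

**Proof.** The case $\bar\xi\le1/t$ is trivial. If $\bar\xi>2$, use $t\xi_+\ge\xi/2$ and (F4) to bound the left side by $-\bar\xi/2+1/2\le-\bar\xi/4$.

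Suppose that $1/t<\bar\xi\le2$, and let $H(u)=\pi(\xi\ge u)$. We have $\pi(H(\xi)\le u)\le u$ for $u\in[0,1]$, so $\mathbb E\ln H(\xi)\ge-1$. By (F3) and Jensen's inequality, $H(\bar\xi)\ge1/e$. Therefore
$$\mathbb E_\pi e^{-t\xi_+}\le1-e^{-1}(1-e^{-1})\le e^{-1/4}\le e^{-\bar\xi/8}.\qquad∎$$

**Proof of Theorem 4.4.** We use the notation of Algorithm 1. The function $\Phi$ is jointly convex in $(X,t)$, with
$$\nabla_X\Phi=\bar y:=\sum_ip_iy_i,\qquad\partial_t\Phi=-\sum_ip_i\,\mathbb E_{\pi_i}h_i.$$
Optimality of $x$ gives
$$\langle\bar y,x'-x\rangle\ge0\qquad\text{for all }x'\in\mathcal X. \tag{7}$$
If some $x'\in\mathcal X$ lies in every polytope, then $\sum_ip_i\langle y_i,v_i\rangle\ge\langle\bar y,x'\rangle\ge\langle\bar y,x\rangle$. So a report of emptiness is correct.

*The potential grows slowly.* Consider an iteration that does not report emptiness. Let $x^-$ and $t^-=t-1/16$ be the previous values. Put $\xi_i(g)=\langle g,v_i\rangle-h_i(g)$ and $\bar\xi_i=\mathbb E_{\pi_i}\xi_i$. Convexity, (7) and the failed emptiness test give
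$$\Phi(tx,t)-\Phi(t^-x^-,t^-)\le\frac1{16}\Big(\langle\bar y,x\rangle-\sum_ip_i\,\mathbb E_{\pi_i}h_i\Big)\le\frac1{16}\sum_ip_i\bar\xi_i. \tag{8}$$

Adding $v_i$ to $\mathcal A_i$ replaces $h_i$ by $h_i+(\xi_i)_+$. By Lemma A.3, this lowers $F_i(tx,t)$ by at least $d_i=(\bar\xi_i-1/t)_+/8$. Since $\bar\xi_i\le2R$, we have $d_i\le R$. Using $e^{-u}\le1-u/2$ on $[0,1]$, the resulting change in $\Phi(tx,t)$ is at most
$$R\ln\sum_ip_ie^{-d_i/R}\le-\frac12\sum_ip_id_i\le-\frac1{16}\sum_ip_i\bar\xi_i+\frac1{16t}. \tag{9}$$

By (8) and (9), a full iteration increases the potential by at most $1/(16t)\le\ln t-\ln t^-$. Its initial value is at most $2R$. Hence, at the end,
$$F_i(tx,t)\le\Phi(tx,t)+R\ln k\le2R+\ln t+R\ln k. \tag{10}$$

*A small potential implies a small distance.* Let $\Delta=\mathsf{dist}(x,\mathsf{conv}(\mathcal A_i))$, so $\Delta\le2$, and assume $\Delta>0$. Choose a unit vector $u$ with $\langle u,x\rangle-h_i(u)=\Delta$. On the ball $(1-\frac\varepsilon8)Ru+\frac\varepsilon8R\mathbb B$, we have
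$$\langle g,x\rangle-h_i(g)\ge R(\Delta-\varepsilon/2).$$
This ball has $\gamma$-measure at least $(\varepsilon/8)^ne^{-R^2/2}=e^{-R^2}$. Thus $F_i(tx,t)\ge tR(\Delta-\varepsilon/2)-R^2$. With (10) and $\Lambda=R+\ln k\ge R\ge2$, we get
$$\Delta\le\frac\varepsilon2+\frac{2\Lambda+(\ln t)/R}t.$$
The right side is decreasing for $t\ge t_*:=8\Lambda/\varepsilon$, and $\ln t_*\le R^2/2+\Lambda\le R\Lambda$. So $\Delta\le\varepsilon/2+3\varepsilon/8<\varepsilon$. The number of calls is at most $1+\lceil16(t_*-1)\rceil\le128\Lambda/\varepsilon$. ∎

### A.6 The complexity of polytope intersection

**Proof of Theorem 4.1.** The upper bound follows from Proposition 4.3 and from Theorem 4.4 with $\mathcal X=\mathbb B$. For the lower bound, let
$$k'=\Big\lfloor\min\Big\{k,\ \frac1{7\varepsilon\sqrt n},\ \frac{\sqrt n}{200\ln n}\Big\}\Big\rfloor.$$
If $k'\ge2$, Lemma 4.2 with $k'$ polytopes gives $\Omega(nk'/\log n)$ calls, as required. Otherwise, either $n$ is bounded by a constant or $M\le\min\{\varepsilon^{-2},14n\}$. In both cases Corollary A.2 applies. ∎

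## B Algorithms

At a point $(X,t)$, let $\pi_i$ be the probability measure proportional to $e^{\langle g,X\rangle-t\,h_i(g)}\,d\gamma(g)$. Define
$$y_i=\mathbb E_{\pi_i}[g],\qquad p_i=\frac{e^{F_i/R}}{\sum_je^{F_j/R}}.$$
These quantities, like those in (2), always refer to the current sets $\mathcal A_i$.

**Algorithm 1: Smoothed fully corrective Frank-Wolfe**

*Data:* accuracy $\varepsilon$, a compact convex set $\mathcal X\subseteq\mathbb B$, and the LMO of $\prod_i\mathcal P_i$.

1. Make one arbitrary call, and let $\mathcal A_i$ consist of the answer from $\mathcal P_i$. Set $t\leftarrow1$ and pick any $x\in\mathcal X$.
2. While $t<8(R+\ln k)/\varepsilon$:
   1. Set $t\leftarrow t+1/16$.
   2. Choose $x\in\operatorname*{arg\,min}_{x'\in\mathcal X}\Phi(tx',t)$, and compute $y_i$ and $p_i$ at $(tx,t)$.
   3. With one call, obtain $v_i\in\operatorname*{arg\,max}_{v\in\mathcal P_i}\langle y_i,v\rangle$ for all $i$.
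   4. If $\sum_ip_i\langle y_i,v_i-x\rangle<0$, return "empty".
   5. Set $\mathcal A_i\leftarrow\mathcal A_i\cup\{v_i\}$ for all $i$.
3. Return $x$.
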